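# Estimation for High-Dimensional Multi-Layer Generalized Linear Model with Noisy Neurons: The Least MSE over All Activations and Hidden Widths

Claude

*Autonomous unpublished manuscript*

**Abstract.** Zhang, Zou and Yang used the replica method to reduce minimum mean square error (MMSE) estimation in a multi-layer generalized linear model (ML-GLM) to a scalar Gaussian channel. This paper determines how good that channel can be made. We consider networks of fixed depth $L\ge2$ and proportional widths, with known i.i.d. Gaussian weights, an i.i.d. input, layers of asymptotically unit power, and Gaussian noise of variance $\sigma_\ell^2>0$ added to every weighted sum. With $\alpha$ outputs per input, the infimum of the limiting MSE over all hidden widths and all weight-independent activations is the MMSE of the scalar channel whose signal-to-noise ratio $r$ solves
$$I(r)+\frac{\sigma_1^2r}{2}=\frac\alpha2\log\Big(1+\frac1{\sigma_L^2}\Big)\prod_{\ell=2}^{L-1}\frac1{1+\sigma_\ell^2},$$
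where $I(r)$ is the mutual information of that channel. The lower bound holds even for activations that are not componentwise. It is approached by randomized threshold neurons in wide hidden layers, with a receiver whose number of matrix-vector products does not grow with the dimension. The proofs use no replica assumption.

## I. Introduction

This paper asks how well a high dimensional input can be estimated through the best possible ML-GLM with noisy neurons:
$$\mathbf y=\mathbf H_Lf_{L-1}\big(\cdots f_1(\mathbf H_1\mathbf x+\sigma_1\mathbf w^{(1)})\cdots\big)+\sigma_L\mathbf w^{(L)}.\tag{1}$$
The matrices $\mathbf H_\ell$ are Gaussian and known to the estimator, while the noises $\mathbf w^{(\ell)}$ are Gaussian and unknown. This is the network with random biases by which Zhang, Zou and Yang [1] illustrate stochastic activations. For $L=1$ it is the standard linear model. Here the activations $f_\ell$ and the hidden widths are left to a designer.

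The decoupling principle of [1] predicts that the MMSE estimator treats each input element as if it had passed through additive white Gaussian noise (AWGN) of some variance $\eta$. In the standard linear model, $\eta$ cannot fall below the physical noise level [2]. Remark 1 of [1] recalls this bound and leaves the multi-layer case to further study. There, a nonlinear hidden layer might remove part of the noise that reaches it, so even the growth of the best $\eta$ with depth is unclear.

Much is known about a *given* network. Formulas for the mutual information were proposed in [3], [4]. They were proved for one layer in [5], for two in [6], and for any fixed depth, under boundedness and smoothness conditions, by Chen and Xia [7]. Matzberger and Prochno [11] determined how depth affects worst-case recovery in random ReLU networks whose hidden layers are noiseless. These works do not optimize over activations.

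Bounds that do hold for all activations come from data processing. The cut-set bound does not see the depth. The strong data processing inequalities of [8]–[10] allow the processing to be fully designed, error correction included. For example, the contraction factor in [9] for a layer of noisy binary neurons tends to one exponentially fast in the width.

We solve the optimization exactly, at fixed depth and proportional widths, under the power normalization of Section II. The two main findings are as follows.

- **A lower bound for every activation.** An input accuracy equal to that of an AWGN channel of SNR $r$ costs $I(r)+\sigma_1^2r/2$ nats per input element. The output layer supplies at most its Shannon capacity, and each intermediate layer divides that supply by $1+\sigma_\ell^2$, whatever its width. With equal noise levels, the effective noise must therefore grow exponentially with depth.
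- **A matching construction.** For every prior of finite variance, sparse threshold neurons and a successive receiver come arbitrarily close to the bound. The construction needs hidden layers that are a large constant factor wider than the input.

## II. System Model and Problem Formulation

The input $\mathbf x=\mathbf x^{(1)}\in\mathbb R^N$, with $N=N_1$, has i.i.d. elements of law $P_X$. We assume that $P_X$ is not a point mass and that $\mathbb EX^2=1$. Layer $\ell$ computes
$$\mathbf z^{(\ell)}=\mathbf H_\ell\mathbf x^{(\ell)},\qquad \mathbf u^{(\ell)}=\mathbf z^{(\ell)}+\sigma_\ell\mathbf w^{(\ell)},\qquad \mathbf x^{(\ell+1)}=f_\ell(\mathbf u^{(\ell)}).\tag{2}$$
The $N_{\ell+1}\times N_\ell$ matrix $\mathbf H_\ell$ has i.i.d. $\mathcal N(0,1/N_\ell)$ entries, $\mathbf w^{(\ell)}$ is standard Gaussian, and $\sigma_\ell>0$. The input, matrices and noises are independent. The observation is $\mathbf y=\mathbf u^{(L)}$. A final activation, such as a quantizer, could only increase the MMSE.

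Fix $L\ge2$, the noise levels and $\alpha>0$. A network, meaning a sequence indexed by $N\to\infty$, is *admissible* if it meets three conditions.

1. Each $N_\ell/N$ has a positive finite limit, and $N_{L+1}/N\to\alpha$.
2. Each $f_\ell$ is a possibly random map of $\mathbb R^{N_{\ell+1}}$ to itself, independent of the input, the weights, the noises and the other activations. It may depend on $N$ and need not be componentwise.
3. For $2\le\ell\le L$, the power $\|\mathbf x^{(\ell)}\|^2/N_\ell$ tends to $1$ in probability.

The third condition fixes the scale, so that $1/\sigma_\ell^2$ is the SNR of a neuron. For fixed nonzero componentwise activations with polynomially growing conditional second moments, it follows from the law of large numbers after rescaling. The same rescaling converts the weight normalization of [1] to ours.

The performance measure is
$$\mathrm{avgMSE}=\frac1N\mathbb E\big\|\mathbf x-\mathbb E[\mathbf x\mid\mathbf y,\mathbf H_1,\dots,\mathbf H_L]\big\|^2 .$$

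Write the scalar AWGN channel of SNR $r=1/\eta$ as $V_r=rX+\sqrt rW$, with $W$ standard Gaussian. Let $I(r)=I(X;V_r)$ in nats, and let $\mathrm{mmse}(r)$ be its MMSE. This function is continuous and strictly decreasing, and $I'=\mathrm{mmse}/2$ [12]. Put
$$\lambda_\ell=\frac1{1+\sigma_\ell^2},\qquad C_\ell=\frac12\log\Big(1+\frac1{\sigma_\ell^2}\Big),\qquad \Gamma(r)=I(r)+\frac{\sigma_1^2r}2 .\tag{3}$$
The function $\Gamma$ is an increasing bijection of $[0,\infty)$.

We treat two layers first, and then show what each further layer costs.

## III. Asymptotic Analysis for Two-Layer Case

### A. Results for the Best 2L-GLM

**Theorem 1 (Least MSE: 2-layer).** *Let $L=2$, and define $r_*$ by*
$$\Gamma(r_*)=\alpha C_2 .\tag{4}$$

*(a) Every admissible network satisfies $\liminf\mathrm{avgMSE}\ge\mathrm{mmse}(r_*)$.*

*(b) For every $\varepsilon>0$ there are an admissible network and a receiver whose MSE has limit superior at most $\mathrm{mmse}(r_*)+\varepsilon$. The activation is bounded, randomized, componentwise and independent of $N$. The receiver uses entrywise operations, normalizations, and a number of matrix-vector products independent of $N$.*

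*Remark 1:* If the decoupling principle of [1] holds for an admissible network with noise variance $\eta$, then $\mathrm{avgMSE}\to\mathrm{mmse}(1/\eta)$ by uniform integrability. Part (a) then gives $\eta\ge1/r_*$. The theorem itself does not assume decoupling, so it also covers phase coexistence. We call $\eta_*=1/r_*$ the *least effective noise*.

*Remark 2:* For a standard Gaussian input, the least MSE $D=1/(1+r_*)$ solves
$$\frac12\log\frac1D+\frac{\sigma_1^2}2\Big(\frac1D-1\Big)=\alpha C_2 .\tag{5}$$
The left side is Oohama's sum rate for the quadratic Gaussian CEO problem with infinitely many agents [13], which is the closest earlier formula. In that problem each agent block-codes a noisy copy of the source. Here each neuron sees one noisy random projection, and the formula holds for every prior.

*Remark 3:* The lower bound uses a cavity argument, as in rigorous work on the linear model [14]. It also uses the known device of weakening correlations by side information [15], and a Gallager-type moment bound [16]. The receiver combines the power allocation and successive decoding of sparse superposition codes [17] with the idea of successive Wyner–Ziv coding [18].

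### B. Proof, Part 1: The Lower Bound

In this subsection the first layer is written as $\mathbf u=\mathbf H\mathbf x+\sigma\mathbf w\in\mathbb R^n$, with $n=N_2$ and $\sigma=\sigma_1$. Everything after it is treated as one arbitrary channel, with input $\mathbf u$, output $\mathbf o$ and transition density $K(\mathbf o|\mathbf u)$. The channel may depend on $N$ and on a known random state $\Theta$ independent of $(\mathbf x,\mathbf H,\mathbf w)$. In the application, $\Theta$ consists of the later weights.

Give the estimator the extra observation $\mathbf q=\sqrt\tau\,\mathbf w+\mathbf w'$, where $\mathbf w'$ is fresh standard Gaussian noise. Let $\mathcal D=(\mathbf o,\Theta,\mathbf H,\mathbf q)$, and define
$$\pi_N=\mathrm{Law}(x_1\mid\mathcal D),\qquad R_N=\frac{\|\mathbb E[\mathbf w\mid\mathcal D]\|^2}{\sigma^2N}.$$
The variables $R_N$ are tight, since $\mathbb ER_N\le n/(\sigma^2N)$. Let $\Pi(r,v)$ be the scalar posterior, proportional to $e^{vx-rx^2/2}P_X(dx)$. Laws on $\mathbb R$ carry the weak topology.

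The first lemma says that the effective SNR of an input element is set by how much is known about the *noise* of the first layer.

**Lemma 1 (Scalar channel).** *One can choose $\tau=\tau_N\le N^{-1/2}$ so that, along every subsequence on which $R_N$ converges in law to some $R$,*
$$(\pi_N,R_N)\Rightarrow\big(\Pi(R,RX+\sqrt RW),R\big),$$
*where $R$, $X$ and $W$ are independent.*

*Proof.* Let $\mathbf h/\sqrt N$ be the first column of $\mathbf H$. Let $\mathbf H_-$ and $\mathbf x_-$ collect the other columns and inputs. Put
$$\kappa=\frac{x_1}{\sigma\sqrt N},\qquad \tilde{\mathbf w}=\mathbf w+\kappa\mathbf h,\qquad \bar{\mathbf w}=\tilde{\mathbf w}\,\mathbf 1\{\|\tilde{\mathbf w}\|^2\le2n\}.$$
Then $\mathbf u=\mathbf H_-\mathbf x_-+\sigma\tilde{\mathbf w}$. Write $\mathcal D=(\mathcal D_0,\mathbf h)$, where $\mathcal D_0=(\mathbf o,\Theta,\mathbf H_-,\mathbf q)$. Denote the true law by $\mathbb P$.

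**Step 1: The cavity system.** Under a new law $\mathbb P_0$, let $\tilde{\mathbf w}$ be an independent standard Gaussian vector. Generate $\mathbf o$ from $\mathbf H_-\mathbf x_-+\sigma\tilde{\mathbf w}$, and set $\mathbf q=\sqrt\tau\,\tilde{\mathbf w}+\mathbf w'$. Let $x_1$ and $\mathbf h$ keep their marginal laws and be independent of each other and of everything else.

For $\boldsymbol\Sigma=\mathrm{Cov}_0(\tilde{\mathbf w}\mid\mathcal D_0)$, the derivative formula for the MMSE in a Gaussian channel [15], [19] reads
$$\frac{d}{d\tau}\mathbb E_0\,\mathrm{tr}\,\boldsymbol\Sigma=-\mathbb E_0\|\boldsymbol\Sigma\|_F^2 .$$
The expected trace lies in $[0,n]$, so some $\tau\le N^{-1/2}$ has $\mathbb E_0\|\boldsymbol\Sigma\|_F^2\le n\sqrt N$. Fix this $\tau$.

Let $\mathbf m$ and $\bar{\boldsymbol\Sigma}$ be the mean and covariance of $\bar{\mathbf w}$ given $\mathcal D_0$ under $\mathbb P_0$. Since $\mathbb E_0\|\tilde{\mathbf w}-\bar{\mathbf w}\|^4$ is exponentially small, the Cauchy–Schwarz inequality gives $\mathbb E_0\|\boldsymbol\Sigma-\bar{\boldsymbol\Sigma}\|_F^2\to0$. Hence
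$$\mathbb E_0\|\bar{\boldsymbol\Sigma}\|_F^2=O(N^{3/2}).\tag{6}$$

**Step 2: Two changes of law.** Obtain $\mathbb P_1$ from $\mathbb P_0$ by adding $\kappa\bar{\mathbf w}$ to $\mathbf h$. Obtain $\mathbb P_2$ by adding $\kappa\mathbf m$ instead. We compare these laws for fixed $x_1$. Bounded convergence then removes the conditioning.

The pairs $(h_a,\tilde w_a)$ are i.i.d. centered Gaussian under $\mathbb P$, and also under $\mathbb P_1$ if the truncation is omitted. Their respective covariances are
$$\begin{pmatrix}1&\kappa\\ \kappa&1+\kappa^2\end{pmatrix}\quad\text{and}\quad\begin{pmatrix}1+\kappa^2&\kappa\\ \kappa&1\end{pmatrix}.$$
The relative entropy is $\kappa^4/2$ per pair. Given these pairs, the only other difference is a shift of $\mathbf q$ by $\sqrt\tau\kappa\mathbf h$. The total relative entropy is thus $n(\kappa^4+\tau\kappa^2)/2\to0$. The truncation acts with vanishing probability, so $\|\mathbb P-\mathbb P_1\|_{TV}\to0$ as laws of $(x_1,\tilde{\mathbf w},\mathcal D)$.

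Given $(x_1,\mathcal D_0)$, the $\chi^2$-divergence of the law of $\mathbf h$ under $\mathbb P_1$ from its law under $\mathbb P_2$ is
$$\mathbb E\exp\big[\kappa^2(\bar{\mathbf w}^1-\mathbf m)\cdot(\bar{\mathbf w}^2-\mathbf m)\big]-1,$$
where $\bar{\mathbf w}^1,\bar{\mathbf w}^2$ are conditionally independent copies of $\bar{\mathbf w}$. The exponent has mean zero, modulus at most $8n\kappa^2=O(1)$, and second moment $\kappa^4\|\bar{\boldsymbol\Sigma}\|_F^2$. By (6), the expected divergence is $O(N^{-1/2})$. Hence $\|\mathbb P-\mathbb P_2\|_{TV}\to0$ as laws of $(x_1,\mathcal D)$.

Put $R'=\|\mathbf m\|^2/(\sigma^2N)$ and $V'=\mathbf h\cdot\mathbf m/(\sigma\sqrt N)$. Under $\mathbb P_2$, we have $V'=R'x_1+\sqrt{R'}W$ with $R',x_1,W$ independent, and the posterior of $x_1$ is exactly $\Pi(R',V')$. Joint laws that are close in total variation have conditional laws that are close on average. Therefore $\mathbb E\|\pi_N-\Pi(R',V')\|_{TV}\to0$.

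**Step 3: Identifying the SNR.** Let $\mathbf e$ be a unit vector in the direction of $\mathbb E[\mathbf w\mid\mathcal D]-\mathbf m$. It is a function of $\mathcal D$, so
$$\mathbb E_0\big(\mathbf e\cdot(\bar{\mathbf w}-\mathbf m)\big)^2\le\mathbb E_0\|\bar{\boldsymbol\Sigma}\|_F=o(N).$$
For fixed $x_1$, the ratio $d\mathbb P_1/d\mathbb P_0$ has second moment at most $e^{2n\kappa^2}=O(1)$. The bounded variable $\mathbf e\cdot(\bar{\mathbf w}-\mathbf m)/\sqrt N$ therefore tends to zero in probability under $\mathbb P_1$, and so under $\mathbb P$. Also $\mathbb E\|\mathbf w-\bar{\mathbf w}\|=o(\sqrt N)$. It follows that
$$\mathbb E\big\|\mathbb E[\mathbf w\mid\mathcal D]-\mathbf m\big\|=\mathbb E[\mathbf e\cdot(\mathbf w-\mathbf m)]=o(\sqrt N).$$
Thus $R_N-R'\to0$ in probability.

Finally, $(r,x,w)\mapsto\Pi(r,rx+\sqrt rw)$ is continuous for $r\ge0$ by dominated convergence, since the exponent in $\Pi$ is at most $(\sqrt rx+w)^2/2$. The lemma follows. ∎

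Knowledge of the noise has to travel through the same channel as knowledge of the input. The second lemma charges for both.

**Lemma 2 (Cost of accuracy).** *Let $\mu$ be the law of $\mathbf u$ given $\mathbf H$. Fix $p>1$ and $\beta>0$, and put $\theta=1-1/p$. Suppose that, for all large $N$,*
$$\mathbb E_{\mathbf H,\Theta}\int\|K(\mathbf o|\cdot)\|_{L^p(\mu)}\,d\mathbf o\le e^{\theta\beta N}.\tag{7}$$
*Then the MMSE per element of $\mathbf x$ given $(\mathbf o,\Theta,\mathbf H)$ has limit inferior at least $\mathrm{mmse}(\Gamma^{-1}(\beta))$.*

*Proof.* Let $\imath=\log\big(K(\mathbf o|\mathbf u)/\int K(\mathbf o|\cdot)\,d\mu\big)$. This is the information density between $(\mathbf x,\mathbf w)$ and $\mathbf o$, given $(\mathbf H,\Theta)$. Hölder's inequality gives
$$\int K^{1+\theta}d\mu\le\Big(\int K\,d\mu\Big)^\theta\|K\|_{L^p(\mu)}.$$
So (7) implies $\mathbb Ee^{\theta\imath}\le e^{\theta\beta N}$, and hence $\mathbb E(\imath-\beta N)_+\le1/\theta$.

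Let $\jmath$ be the information density between $(\mathbf x,\mathbf w)$ and $\mathbf q$, given $(\mathbf o,\Theta,\mathbf H)$. The Gaussian capacity bound gives $\mathbb E\jmath\le n\tau/2$. Since $\mathbb Ee^{-\jmath}\le1$, we get $\mathbb E\jmath_+\le n\tau/2+1$.

Let $\Delta$ be the relative entropy of the posterior of $(\mathbf x,\mathbf w)$ given $\mathcal D$ with respect to its prior. Then $\Delta=\mathbb E[\imath+\jmath\mid\mathcal D]$, so $\mathbb E(\Delta-\beta N)_+=o(N)$.

The prior is a product, and a law with mean $\mathbf a$ has relative entropy at least $\|\mathbf a\|^2/2$ with respect to the standard Gaussian. Therefore
$$\Delta\ge\sum_{i=1}^ND\big(\mathrm{Law}(x_i\mid\mathcal D)\,\|\,P_X\big)+\frac{N\sigma^2R_N}2 .\tag{8}$$
By symmetry among the inputs, for every $s$,
$$\mathbb E\Big[\mathbf 1\{R_N>s\}\Big(D(\pi_N\|P_X)+\frac{\sigma^2R_N}2\Big)\Big]\le\beta\,\mathbb P(R_N>s)+o(1).$$

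Pass to a subsequence that attains the limit inferior of the MMSE and on which $R_N\Rightarrow R$. The integrand above is nonnegative and lower semicontinuous in $(\pi_N,R_N)$. If $s$ is not an atom of $R$, Lemma 1 gives
$$\Gamma(s)\,\mathbb P(R>s)\le\mathbb E[\mathbf 1\{R>s\}\Gamma(R)]\le\beta\,\mathbb P(R>s).$$
Hence $R\le\Gamma^{-1}(\beta)$ almost surely.

The variance of a law is also lower semicontinuous, so
$$\liminf\mathbb E\,\mathrm{Var}(x_1\mid\mathcal D)\ge\mathbb E\,\mathrm{mmse}(R)\ge\mathrm{mmse}(\Gamma^{-1}(\beta)).$$
Removing $\mathbf q$ cannot lower the MMSE. ∎

*Proof of Theorem 1(a).* Fix $\beta>\alpha C_2$ and $0<\delta<1/2$. Call a hidden vector *good* if its power lies in $[1-\delta,1+\delta]$. Let $\mathbf o=\mathbf y$ if the hidden vector is good, and let $\mathbf o$ be an erasure symbol otherwise.

An estimator can output zero on an erasure. Replacing $\mathbf y$ by $\mathbf o$ thus raises the MMSE by at most $\mathbb E[x_1^2;\text{erasure}]\to0$, and it suffices to verify (7) for $\mathbf o$.

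The erasure symbol contributes at most $1$ to the left side of (7). For an unerased output,
$$K(\mathbf y|\mathbf u)=\mathbb E\big[\mathbf 1\{f_1(\mathbf u)\text{ good}\}\,F(\mathbf H_2f_1(\mathbf u))\,\big|\,\mathbf u,\mathbf H_2\big],$$
where $F(\mathbf z)=\mathcal N(\mathbf y|\mathbf z,\sigma_2^2\mathbf I)$.

Write $\gamma_v=\mathcal N(\mathbf 0,v\mathbf I)$. For a fixed good vector, its product with $\mathbf H_2$ has law $\gamma_v$ with $|v-1|\le\delta$. The density of this law relative to $\gamma_{1+\delta}$ is at most $e^{2\delta N_3}$. Two applications of Jensen's inequality give
$$\mathbb E_{\mathbf H_2}\|K\|_{L^p(\mu)}\le\Big(\mathbb E_{\mathbf H_2}\int K^p\,d\mu\Big)^{1/p}\le e^{2\delta N_3}\|F\|_{L^p(\gamma_{1+\delta})}.\tag{9}$$
This holds for every $F\ge0$ and every probability measure $\mu$ that do not depend on $\mathbf H_2$.

For the present $F$, Gaussian integration gives
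$$\int\|\mathcal N(\mathbf y|\cdot,\sigma_2^2\mathbf I)\|_{L^p(\gamma_v)}\,d\mathbf y=\Big(1+\frac{pv}{\sigma_2^2}\Big)^{(1-1/p)N_3/2}.\tag{10}$$
The left side of (7) is therefore at most
$$1+\exp\Big[2\delta N_3+\frac{\theta N_3}2\log\Big(1+\frac{p(1+\delta)}{\sigma_2^2}\Big)\Big].$$
Choose $p$ close to $1$, and then $\delta$ small. Then (7) holds. Apply Lemma 2 and let $\beta\downarrow\alpha C_2$. ∎

### C. Proof, Part 2: A Matching Network and Receiver

The hidden neurons will fire rarely, with one of $J$ amplitudes. The receiver finds the firing neurons one amplitude at a time. Those already found give an estimate of the input, and this estimate helps to find the others.

**Step 1: Choosing the amplitudes.** Fix $0<r<r_*$. Put $b=r/(2\lambda_1)$ and $r_j=(j-1)r/J$ for $1\le j\le J+1$.

For $j\le J$, choose a bounded Lipschitz function $\phi_j$ with
$$\mathbb E\phi_j(V_{r_j})^2=1,\qquad \rho_j:=\mathbb E[X\phi_j(V_{r_j})]\ge0,\qquad \rho_j^2\ge1-\mathrm{mmse}(r_j)-1/J .$$
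A normalized $L^2$ approximation of the posterior mean will do, or a constant if that mean vanishes. By Cauchy–Schwarz, $\rho_j^2\le1-\mathrm{mmse}(r_j)$.

Let $d_j=1-\lambda_1\rho_j^2\in[1-\lambda_1,1]$, and let $\bar d$ be the average of the $d_j$. As $J\to\infty$,
$$b\bar d\to\frac12\int_0^r\big(\sigma_1^2+\mathrm{mmse}(s)\big)\,ds=\Gamma(r).\tag{11}$$

We need distinct amplitudes $A_1,\dots,A_J>0$ with $\frac1J\sum_jA_j^2=1$ and
$$c_jA_j^2>b\,d_j\qquad(1\le j\le J),\tag{12}$$
where $c_j=\alpha/(2P_j)$ and $P_j=\sigma_2^2+\frac1J\sum_{i\ge j}A_i^2$. Define them by
$$P_1=1+\sigma_2^2,\qquad P_{j+1}=P_je^{-2C_2d_j/(J\bar d)},\qquad A_j^2=J(P_j-P_{j+1}).$$
Then $P_{J+1}=\sigma_2^2$, and $c_jA_j^2=(1-O(1/J))\,\alpha C_2d_j/\bar d$.

Since $\Gamma(r)<\alpha C_2$, (11) gives (12) for large $J$. Fix such a $J$. The inequalities are strict, so a small perturbation makes the amplitudes distinct.

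**Step 2: The network.** For a large threshold $t$, put
$$Q=\mathbb P(W>t),\qquad k=2bN/t^2,\qquad N_2=\lceil k/Q\rceil .$$
Neuron $a$ *fires* if $u_a^{(1)}>t/\sqrt{\lambda_1}$. A firing neuron draws an independent uniform label $j\in\{1,\dots,J\}$ and outputs $A_j/\sqrt Q$. The other neurons output zero. For each fixed $t$, this network is admissible by the law of large numbers.

Let $S^j$ be the set of neurons with label $j$, and $S$ the union of these sets. Put $\mathbf s=\mathbf x^{(2)}/\sqrt{N_2}$, and let $\mathbf G_\ell=\sqrt{N_\ell}\,\mathbf H_\ell$, a standard Gaussian matrix. Superscripts such as ${<}j$ and ${\ge}j$ restrict a set or vector to those labels.

From now on, $O(\cdot)$ and $o(\cdot)$ hold in probability as first $N\to\infty$ and then $t\to\infty$. Implied constants do not depend on $t$, and vectors are measured in Euclidean norm. We use three facts.

*(i) Firing neurons.* By the law of large numbers,
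$$|S^j|=(1+o(1))\frac kJ,\qquad \sum_{a\in S}\big(z_a^{(1)}-\sqrt{\lambda_1}\,t\big)^2=O(k).\tag{13}$$
For the second claim, in the limit $z_a^{(1)}=\sqrt{\lambda_1}W+\sqrt{1-\lambda_1}W'$ with $W,W'$ independent standard Gaussians. Firing means $W>t$, and $\mathbb E[(W-t)^2\mid W>t]\le1$.

*(ii) Gaussian conditioning.* Let $\mathbf G$ be a standard Gaussian matrix independent of $\mathbf v\neq\mathbf 0$. Let $\mathbf e$ be a unit vector determined by $\mathbf G\mathbf v$ and by a family of variables that includes $\mathbf v$ and is independent of $\mathbf G$. Then
$$\mathbf G^T\mathbf e=\frac{\mathbf e\cdot\mathbf G\mathbf v}{\|\mathbf v\|^2}\,\mathbf v+\mathbf g+o(\sqrt N),\tag{14}$$
where $\mathbf g$ is standard Gaussian and independent of that family. Indeed, the action of $\mathbf G$ on $\mathbf v^\perp$ is independent of $\mathbf G\mathbf v$. The error term is minus the projection of $\mathbf g$ on $\mathbf v$.

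*(iii) Thin submatrices.* Call an index set *thin* if it is the whole input layer, the whole output layer, or a set of at most $3k$ hidden neurons. There are $e^{O(k\log(1/Q))}=e^{O(N)}$ such sets.

An $m\times m'$ standard Gaussian matrix has operator norm above $\sqrt m+\sqrt{m'}+s$ with probability at most $e^{-s^2/2}$. By a union bound, all submatrices of the $\mathbf G_\ell$ with thin row and column sets have norm $O(\sqrt N)$ simultaneously.

**Step 3: The receiver.** Put $\mu_j=\sqrt{c_j/b}$ and $\nu_j=\sqrt{\lambda_1}\rho_j$. Condition (12) says that $\mu_j^2A_j^2+\nu_j^2>1$. Fix $\omega>0$ so small that, for all $j$ and all $i\ne j$,
$$(\mu_jA_j-3\omega)_+^2+(\nu_j-3\omega)_+^2>1,\qquad \mu_j|A_i-A_j|>4\omega .\tag{15}$$

At stage $j$ the receiver holds sets $\hat S^i$ for $i<j$. Let $\hat{\mathbf s}^{<j}$ equal $A_i/\sqrt{QN_2}$ on $\hat S^i$ and zero elsewhere. Write $\mathrm{unit}(\mathbf v)=\mathbf v/\|\mathbf v\|$, with any fixed unit vector as its value at zero. The receiver computes
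$$\mathbf v_j=t\sqrt{\lambda_1/N}\;\mathbf G_1^T\mathbf 1_{\hat S^{<j}},\qquad \boldsymbol\zeta=\mathbf G_1\,\mathrm{unit}(\phi_j(\mathbf v_j)),\qquad \boldsymbol\xi=\mathbf G_2^T\,\mathrm{unit}(\mathbf y-\mathbf G_2\hat{\mathbf s}^{<j}),$$
and sets
$$\hat S^j=\big\{a\notin\hat S^{<j}:\ |\xi_a-\mu_jA_jt|\le2\omega t,\ \ \zeta_a\ge(\nu_j-2\omega)t\big\}.\tag{16}$$
After stage $J$ it outputs $\phi(\mathbf v_{J+1})$. Here $\phi$ is a bounded Lipschitz function with $\mathbb E(X-\phi(V_r))^2\le\mathrm{mmse}(r)+\varepsilon/2$. In all, the receiver uses at most $4J+1$ matrix-vector products.

**Step 4: Counting errors.** We prove by induction that $|\hat S^j\triangle S^j|=o(k)$. Assume this for all earlier stages. A star marks a statistic computed from the true sets $S^i$, $i<j$, in place of the estimated ones.

*Step 4.1: Earlier errors do not propagate.* Call a vector indexed by the hidden layer *negligible* if, for each fixed $c>0$, only $o(k)$ of its entries exceed $ct$ in modulus. Since $kt^2=2bN$, a vector of norm $o(\sqrt N)$ is negligible.

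Now multiply $\mathbf G_1$ or $\mathbf G_2^T$ by a vector of thin support and norm $o(1)$, which may depend on the matrix in any way. By (iii), the $\lceil k\rceil$ largest entries of the product have norm $o(\sqrt N)$. So this product is negligible too.

By (iii) and the induction hypothesis, both $\mathbf v_j-\mathbf v_j^*$ and $\mathbf G_2(\hat{\mathbf s}^{<j}-\mathbf s^{<j})$ are $o(\sqrt N)$. The starred vectors that the receiver normalizes have norms of order $\sqrt N$, as the next step shows. The normalized vectors thus change by $o(1)$. Hence $\boldsymbol\xi-\boldsymbol\xi^*$ and $\boldsymbol\zeta-\boldsymbol\zeta^*$ are negligible.

*Step 4.2: The starred statistics.* For $j\ge2$, apply (14) to $\mathbf G_1$, $\mathbf v=\mathbf x/\sqrt N$ and $\mathbf e=\mathrm{unit}(\mathbf 1_{S^{<j}})$. By (13), $\lambda_1t^2|S^{<j}|=(1+o(1))r_jN$ and $\mathbf e\cdot\mathbf z^{(1)}=(1+o(1))\sqrt{r_jN}$. Therefore
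$$\mathbf v_j^*=r_j\mathbf x+\sqrt{r_j}\,\mathbf g'+o(\sqrt N),\tag{17}$$
with $\mathbf g'$ standard Gaussian and independent of $\mathbf x$. For $j=1$ this is trivial. It follows that $\|\phi_j(\mathbf v_j^*)\|^2=(1+o(1))N$, and that $\mathbf e^*=\mathrm{unit}(\phi_j(\mathbf v_j^*))$ satisfies $\mathbf e^*\cdot\mathbf x/\sqrt N=\rho_j+o(1)$.

The true residual is $\mathbf G_2\mathbf s^{\ge j}+\sigma_2\mathbf w^{(2)}$, of squared norm $(1+o(1))\alpha NP_j$. Apply (14) to the matrix $[\mathbf G_2,\mathbf w^{(2)}]$ and the vector $(\mathbf s^{\ge j},\sigma_2)$. This gives
$$\boldsymbol\xi^*=\sqrt{2c_jN}\,\mathbf s^{\ge j}+\mathbf g+o(\sqrt N),\tag{18}$$
with $\mathbf g$ independent of all first-layer variables. For $i\ge j$, the first term equals $(1+o(1))\mu_jA_it$ on $S^i$.

*Step 4.3: Firing neurons.* Condition on $\mathbf x$, on the sets $S^1,\dots,S^J$, and on the rows of $\mathbf G_1$ indexed by $S^{<j}$. This fixes $\mathbf e^*$.

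For $a\in S^{\ge j}$, the component of row $a$ orthogonal to $\mathbf x$ is still standard Gaussian. So $\zeta_a^*$ is $(\rho_j+o(1))z_a^{(1)}$, with a coefficient common to all $a$, plus a centered Gaussian of variance at most one. By (13), the restriction of $\boldsymbol\zeta^*-\nu_jt\mathbf 1$ to $S^{\ge j}$ is $o(\sqrt N)$. The restriction of $\mathbf g$ to $S$ is $O(\sqrt k)=o(\sqrt N)$.

Consequently, (16) accepts all but $o(k)$ members of $S^j$. By the second inequality in (15), it accepts only $o(k)$ members of $S^{>j}$. Only $o(k)$ members of $S^{<j}$ are still candidates.

*Step 4.4: Silent neurons.* Apart from $o(k)$ exceptions, an accepted neuron $a\notin S$ must satisfy
$$g_a\ge(\mu_jA_j-3\omega)t\quad\text{and}\quad\zeta_a^*\ge(\nu_j-3\omega)t.$$
Under the conditioning of Step 4.3, row $a$ is a standard Gaussian row conditioned on not firing, an event of probability at least $1/2$. The variable $g_a$ is independent of it. The expected number of neurons that meet both inequalities is thus at most
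$$2N_2\exp\Big\{-\frac{t^2}2\big[(\mu_jA_j-3\omega)_+^2+(\nu_j-3\omega)_+^2\big]\Big\}.$$
Since $N_2=k\,e^{t^2/2+o(t^2)}$, this is $o(k)$ by (15). The induction is complete.

Finally, (iii) and (17), with $j=J+1$, give $\mathbf v_{J+1}=r\mathbf x+\sqrt r\,\mathbf g'+o(\sqrt N)$. The empirical squared error of the output therefore converges to $\mathbb E(X-\phi(V_r))^2$. It is uniformly integrable, because $\phi$ is bounded and $\mathbb EX^2<\infty$. Taking $r$ close to $r_*$, and then a large fixed $t$, proves Theorem 1(b). ∎

## IV. Asymptotic Analysis for $L$-Layer Case

### A. Results for the Best ML-GLM

**Theorem 2 (Least MSE: $L$-layer).** *Fix $L\ge2$, and define $r_*$ by*
$$\Gamma(r_*)=B,\qquad B:=\alpha C_L\prod_{\ell=2}^{L-1}\lambda_\ell .\tag{19}$$
*Then both parts of Theorem 1 hold for admissible networks of depth $L$. In particular,*
$$\inf_{\text{admissible}}\ \liminf_{N\to\infty}\mathrm{avgMSE}=\inf_{\text{admissible}}\ \limsup_{N\to\infty}\mathrm{avgMSE}=\mathrm{mmse}(r_*).$$

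The theorem has three consequences.

1) *Depth.* Let $\mathbb EX=0$ and $\sigma_\ell=\sigma$ for all $\ell$. Then $\Gamma(r)\sim(1+\sigma^2)r/2$ as $r\to0$. Letting $L\to\infty$ after $N\to\infty$, the least effective noise satisfies
$$\eta_*\sim\frac{(1+\sigma^2)^{L-1}}{\alpha\log(1+\sigma^{-2})}.$$
The growth rate is that of a chain of scalar amplify-and-forward relays. No admissible activation improves it.

2) *Width.* The observation $\mathbf y$ is a degraded version of each $\mathbf u^{(\ell)}$, so the theorem applies to every initial segment of the network. If $\liminf\mathrm{avgMSE}\le\mathrm{mmse}(r)$, then
$$\lim\frac{N_{\ell+1}}N\ge\frac{\Gamma(r)}{C_\ell}\prod_{m=2}^{\ell-1}(1+\sigma_m^2)\qquad(2\le\ell\le L).$$
With equal noise levels, a fixed accuracy thus requires widths that grow geometrically along the network.

3) *Componentwise activations suffice.* When hidden widths are free, joint processing of a whole layer gains nothing over the componentwise activations of [1], as long as it does not use the weights.

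The construction explains the factor $\lambda_\ell$. Locating one firing neuron costs about $t^2/2$ nats. Its firing is partly due to noise, and it reveals only about $\lambda_\ell t^2/2$ nats about the preceding layer.

For one jointly Gaussian pair, the contraction of information by the squared correlation is classical [20]. It can be iterated here because each weighted sum is Gaussian once its own matrix is averaged out. A similar averaging underlies the theory of relays that do not know the codebook [21]. Decoding a sparse random network by transposed weights and thresholds appears in [22].

### B. Proof of the Lower Bound

We use Nelson's hypercontractive inequality [23]. Let $(\mathbf z,\mathbf u)$ have i.i.d. jointly Gaussian coordinate pairs with squared correlation $\lambda$. Then, for $g\ge0$ and $p>1$,
$$\big\|\mathbb E[g(\mathbf u)\mid\mathbf z]\big\|_p\le\|g(\mathbf u)\|_{1+\lambda(p-1)} .\tag{20}$$

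Fix $\beta>B$. As in Section III-B, erase the output unless all hidden vectors are good. This raises the MMSE by at most $o(1)$.

Fix $\mathbf y$. Let $K_\ell(\mathbf u)$ be the density of the output at $\mathbf y$, on the event that $\mathbf x^{(\ell+1)},\dots,\mathbf x^{(L)}$ are good, given $\mathbf u^{(\ell)}=\mathbf u$ and $\mathbf H_{\ell+1},\dots,\mathbf H_L$. Let $F_\ell(\mathbf z)$ be the same density given $\mathbf z^{(\ell)}=\mathbf z$. Then $F_L(\mathbf z)=\mathcal N(\mathbf y|\mathbf z,\sigma_L^2\mathbf I)$. For $\ell<L$, with the weights held fixed,
$$K_\ell(\mathbf u)=\mathbb E\big[\mathbf 1\{f_\ell(\mathbf u)\text{ good}\}F_{\ell+1}(\mathbf H_{\ell+1}f_\ell(\mathbf u))\big],\qquad F_\ell(\mathbf z)=\mathbb EK_\ell(\mathbf z+\sigma_\ell\mathbf w^{(\ell)}).$$

Define exponents by $p_2=p$ and
$$p_{\ell+1}-1=\frac{1+\delta}{1+\delta+\sigma_\ell^2}\,(p_\ell-1).$$
The function $F_{\ell+1}$ does not depend on $\mathbf H_{\ell+1}$, so the argument for (9) applies to every layer. For $2\le\ell<L$, (20) and (9) give
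$$\mathbb E\|F_\ell\|_{L^{p_\ell}(\gamma_{1+\delta})}\le\mathbb E\|K_\ell\|_{L^{p_{\ell+1}}(\gamma_{1+\delta+\sigma_\ell^2})}\le e^{2\delta N_{\ell+2}}\,\mathbb E\|F_{\ell+1}\|_{L^{p_{\ell+1}}(\gamma_{1+\delta})}.$$

Start with (9) for $K_1$, iterate this inequality, and integrate over $\mathbf y$ by (10). The left side of (7) is at most
$$1+\exp\Big[2\delta\sum_{\ell=3}^{L+1}N_\ell+\frac{p_L-1}{2p_L}N_{L+1}\log\Big(1+\frac{p_L(1+\delta)}{\sigma_L^2}\Big)\Big].$$
Divide the exponent by $\theta N$. Let $N\to\infty$, then $\delta\to0$, then $p\to1$. The limit is $B$.

Hence (7) holds for suitable fixed $p$ and $\delta$. Lemma 2, with $\beta\downarrow B$, gives the lower bound. ∎

### C. Proof of Achievability

Let $L\ge3$ and $0<r<r_*$. Put $b_2=r/(2\lambda_1)$. By (19), there are positive numbers $b_3,\dots,b_L$ with
$$\Gamma(r)<\lambda_2b_3,\qquad b_\ell<\lambda_\ell b_{\ell+1}\ \ (3\le\ell<L),\qquad b_L<\alpha C_L .\tag{21}$$

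Build each hidden vector $\mathbf x^{(\ell)}$ as in Step 2 of Section III-C, with common $t$ and $J$. Use $k_\ell=2b_\ell N/t^2$, $N_\ell=\lceil k_\ell/Q\rceil$, and the firing rule $u_a^{(\ell-1)}>t/\sqrt{\lambda_{\ell-1}}$. Let $S_\ell$ be the firing set, and put $\mathbf s_\ell=\mathbf x^{(\ell)}/\sqrt{N_\ell}$.

For $\ell=2$, keep $\rho_j$ and $d_j$ from Step 1. For $\ell\ge3$, take $\rho_j=0$ and $d_j=1$, and omit the test on $\boldsymbol\zeta$ in (16). The receiver works from $\ell=L$ down to $\ell=2$, with the following amplitudes and statistics.

*Last hidden layer.* Use the amplitudes and the residual statistic $\boldsymbol\xi$ of Section III-C, with $(b_L,\sigma_L,\mathbf G_L)$ in place of $(b,\sigma_2,\mathbf G_2)$. Condition (12) holds for large $J$ because $b_L<\alpha C_L$.

*Earlier hidden layers.* For $\ell<L$, set $c_j=\lambda_\ell b_{\ell+1}$ for all $j$. By (21), and by (11) when $\ell=2$, we have $b_\ell\bar d<c_j$ for large $J$. So (12) holds with $A_j^2=d_j/\bar d$, and also after a small power-preserving perturbation that makes the amplitudes distinct. At all $J$ stages use
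$$\boldsymbol\xi=\mathbf G_\ell^T\,\mathrm{unit}(\mathbf 1_{\hat S_{\ell+1}}).$$

The network is admissible by the law of large numbers, applied layer by layer. Facts (i)–(iii) hold in every layer, with its own $k_\ell$ and noise level. Step 4 of Section III-C applies directly to the last hidden layer and gives $|\hat S_L\triangle S_L|=o(k_L)$.

Suppose now that $|\hat S_{\ell+1}\triangle S_{\ell+1}|=o(k_{\ell+1})$. Put $\mathbf e=\mathrm{unit}(\mathbf 1_{S_{\ell+1}})$ and $\boldsymbol\xi^*=\mathbf G_\ell^T\mathbf e$. The vector $\mathrm{unit}(\mathbf 1_{\hat S_{\ell+1}})-\mathbf e$ has thin support and norm $o(1)$, so $\boldsymbol\xi-\boldsymbol\xi^*$ is negligible.

By (13), $\mathbf e\cdot\mathbf z^{(\ell)}=(1+o(1))\sqrt{2\lambda_\ell b_{\ell+1}N}$. Then (14) gives
$$\boldsymbol\xi^*=\sqrt{2c_jN}\,\mathbf s_\ell+\mathbf g+o(\sqrt N),$$
with $\mathbf g$ independent of everything up to and including $\mathbf x^{(\ell)}$.

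This agrees with (18) outside $S_\ell^{<j}$, which is the only place where (18) was used. Steps 4.1–4.4 therefore give $|\hat S_\ell^j\triangle S_\ell^j|=o(k_\ell)$ for every $j$.

At $\ell=2$ we again obtain $\mathbf v_{J+1}=r\mathbf x+\sqrt r\,\mathbf g'+o(\sqrt N)$, and the proof ends as before. The receiver uses at most $4J+L-1$ matrix-vector products. ∎

## V. Conclusions

For an ML-GLM of fixed depth with Gaussian weights, unit-power layers and Gaussian neuron noise, we determined the least limiting MSE over all weight-independent activations and proportional hidden widths. It is given by the single scalar equation (19). This supplies a sharp multi-layer counterpart of the bound on the effective noise recalled in [1]. Each intermediate layer costs exactly a factor $1+\sigma_\ell^2$ in the number of outputs needed for a given accuracy.

The construction approaches the optimum only as the ratios $N_\ell/N$ of the hidden layers grow. For prescribed hidden widths the lower bound remains valid, but we have not determined the optimum. Non-Gaussian weights and non-Gaussian neuron noise are also outside the present proofs.

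## References

[1] H. Zhang, Q. Zou and H. Yang, "Estimation for high-dimensional multi-layer generalized linear model – Part I: The exact MMSE estimator," arXiv:2007.09826, 2020.

[2] D. Guo and S. Verdú, "Randomly spread CDMA: Asymptotics via statistical physics," *IEEE Trans. Inf. Theory*, 2005.

[3] A. Manoel, F. Krzakala, M. Mézard and L. Zdeborová, "Multi-layer generalized linear estimation," arXiv:1701.06981, 2017.

[4] G. Reeves, "Additivity of information in multilayer networks via additive Gaussian noise transforms," arXiv:1710.04580, 2017.

[5] J. Barbier, F. Krzakala, N. Macris, L. Miolane and L. Zdeborová, "Optimal errors and phase transitions in high-dimensional generalized linear models," *Proc. Natl. Acad. Sci.*, 2019.

[6] M. Gabrié et al., "Entropy and mutual information in models of deep neural networks," *NeurIPS*, 2018.

[7] H.-B. Chen and J. Xia, "Free energy of multi-layer generalized linear models," arXiv:2108.12615, 2021.

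[8] W. Evans and L. Schulman, "Signal propagation and noisy circuits," *IEEE Trans. Inf. Theory*, 1999.

[9] C. Zhou, Q. Zhuang, M. Mattina and P. Whatmough, "Information contraction in noisy binary neural networks and its implications," arXiv:2101.11750, 2021.

[10] Y. Polyanskiy and Y. Wu, "Dissipation of information in channels with input constraints," *IEEE Trans. Inf. Theory*, 2016.

[11] S. Matzberger and J. Prochno, "The information cost of depth in random ReLU networks," arXiv:2612.30696, 2026.

[12] D. Guo, S. Shamai and S. Verdú, "Mutual information and minimum mean-square error in Gaussian channels," *IEEE Trans. Inf. Theory*, 2005.

[13] Y. Oohama, "The rate-distortion function for the quadratic Gaussian CEO problem," *IEEE Trans. Inf. Theory*, 1998.

[14] G. Reeves and H. Pfister, "The replica-symmetric prediction for random linear estimation with Gaussian matrices is exact," *IEEE Trans. Inf. Theory*, 2019.

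[15] A. El Alaoui and A. Montanari, "An information-theoretic view of stochastic localization," *IEEE Trans. Inf. Theory*, 2022.

[16] R. Gallager, "A simple derivation of the coding theorem and some applications," *IEEE Trans. Inf. Theory*, 1965.

[17] A. Joseph and A. Barron, "Fast sparse superposition codes have near exponential error probability for $R<C$," *IEEE Trans. Inf. Theory*, 2014.

[18] J. Chen and T. Berger, "Successive Wyner–Ziv coding scheme and its application to the quadratic Gaussian CEO problem," *IEEE Trans. Inf. Theory*, 2008.

[19] M. Payaró and D. Palomar, "Hessian and concavity of mutual information, differential entropy, and entropy power in linear vector Gaussian channels," *IEEE Trans. Inf. Theory*, 2009.

[20] E. Erkip and T. Cover, "The efficiency of investment information," *IEEE Trans. Inf. Theory*, 1998.

[21] A. Sanderovich, S. Shamai, Y. Steinberg and G. Kramer, "Communication via decentralized processing," *IEEE Trans. Inf. Theory*, 2008.

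[22] S. Arora, A. Bhaskara, R. Ge and T. Ma, "Provable bounds for learning some deep representations," *ICML*, 2014.

[23] E. Nelson, "The free Markoff field," *J. Funct. Anal.*, 1973.
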